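\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\hh}{\widehat{h}_{\lambda,N}}

\begin{document}

\title{\bf A Short Proof of the Convergence Rates of the Structure-Preserving Kernel Method for Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Hu, Ortega, and Yin on the rate at which kernel ridge regression recovers a Hamiltonian from noisy values of its vector field. The estimator is compared directly with the Hamiltonian, with no intermediate function, and one application of H\"older's inequality bounds the approximation and sampling errors together. What remains is to bound two centered averages. Chebyshev's inequality suffices for the rates, and an elementary convexity argument gives the logarithmic dependence on the confidence level. The faster of the two original rates is obtained without the coercivity condition, with one derivative less on the kernel, and on an event that does not depend on the regularization parameter.
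\end{abstract}

\tableofcontents

\section{Introduction}

A conservative mechanical system with phase space $\R^{2d}$ is described by its Hamiltonian $H:\R^{2d}\to\R$ through the equation
\[
\dot z=J\nabla H(z),
\]
in which $J$ denotes the canonical symplectic matrix. Estimating $H$ from data, as opposed to estimating the vector field, ensures that the fitted dynamics is again Hamiltonian.

Hu, Ortega, and Yin \cite{HOY} do this by ridge regression in a reproducing kernel Hilbert space (RKHS). Their main theorem \cite[Theorem 4.8]{HOY} gives convergence rates in the RKHS norm, and their framework has since been extended to Poisson systems \cite{HOY2}, general differential operators \cite{HO}, and trajectory data \cite{HMOV}. The proof passes from the estimator to $H$ through two auxiliary minimizers and bounds each of the three resulting errors by a different method. \emph{This paper shows that the theorem follows from the normal equation of the estimator, H\"older's inequality, and a bound on two averages.}

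\paragraph{Conventions and summary of the results.}
Let $C_b^s$ be the Banach space of $C^s$ functions for which $\|f\|_{C_b^s}:=\max_{|\beta|\le s}\|D^\beta f\|_\infty$ is finite. Fix a nonzero symmetric positive semidefinite (Mercer) kernel $K\in C_b^2(\R^{2d}\times\R^{2d})$ with RKHS $\HK$, and put
\[
\kappa^2:=\|K\|_{C_b^2},\qquad L:=2d\kappa^2 .
\]
We write $\|\cdot\|$ for the norm of $\HK$ and for the operator norm, and $|\cdot|$ for the Euclidean norm. The unknown $H\in\HK$ is observed through
\[
X^{(n)}=J\nabla H(Z^{(n)})+\varepsilon^{(n)},\qquad n=1,\dots,N.
\]
The states $Z^{(n)}$ are IID with an arbitrary law $\mu$. The noise vectors $\varepsilon^{(n)}$ are IID, centered, independent of the states, and have covariance at most $\sigma^2I$. We call the noise \textbf{sub-Gaussian} if its coordinates are also independent and satisfy $\E\exp(t\varepsilon_i^{(n)})\le\exp(\sigma^2t^2/2)$ for all $t\in\R$. For $\lambda>0$ the estimator is
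\begin{equation}\label{estimator}
\hh:=\mathop{\arg\min}_{h\in\HK}\ \frac1N\sum_{n=1}^N\big|J\nabla h(Z^{(n)})-X^{(n)}\big|^2+\lambda\|h\|^2 .
\end{equation}

Let $B$ be the positive operator on $\HK$ with $\langle Bf,g\rangle=\int\nabla f^\top\nabla g\,d\mu$. The \textbf{source condition} is $H=B^\gamma\psi$ with $\psi\in\HK$ and $\gamma\in(0,1)$. The \textbf{coercivity condition} is $B\ge c_KI$ with $c_K>0$. For $K\in C_b^3$ and $\lambda$ of order $N^{-\alpha}$, the theorem of \cite{HOY} asserts that under the source condition, with probability at least $1-\delta$,
\begin{align}
\|\hh-H\|&\le C_1N^{-\min\{\alpha\gamma,\,(1-3\alpha)/2\}} &&\text{if }0<\alpha<\tfrac13,\label{rate1}\\
\|\hh-H\|&\le C_2N^{-\min\{\alpha\gamma,\,(1-2\alpha)/2\}} &&\text{if }0<\alpha<\tfrac12\text{ and coercivity holds.}\label{rate2}
\end{align}
Its proof uses the Hanson--Wright inequality, and therefore sub-Gaussian noise. We proceed as follows.

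\begin{enumerate}[leftmargin=*]
\item In Section \ref{sec:rkhs}, the differential reproducing property is obtained by a density argument.
\item In Section \ref{sec:ridge}, we prove an error bound that holds for every data set. This is the main step.
\item In Section \ref{sec:rates}, we deduce \eqref{rate2} \emph{without coercivity}, for every $N$ and with an explicit constant. This also gives \eqref{rate1} and completes the proof.
\item In Section \ref{sec:constants}, we check that nothing is lost in the constants. Our bound implies the finite-sample estimates established in \cite{HOY}. The values printed there for $C_1$ and $C_2$ cannot be valid for every $N$; we show that, whenever they are positive, they are valid for all large $N$.
\end{enumerate}

\paragraph{Relation to earlier proofs.}
The rate in \eqref{rate2} is the classical one for ridge regression from function values, and we make no claim to it. The simplest earlier route to it that we know is that of Smale and Zhou \cite{SZ}; see \cite{SGZ} for related work with gradient data. That route introduces the population minimizer $h_\lambda^*=(B+\lambda)^{-1}BH$ and combines two normal equations to express $\hh-h^*_\lambda$ through a centered average. It then bounds the summands using a priori estimates on $h_\lambda^*$, applies a Bennett-type inequality in Hilbert space, and estimates $h_\lambda^*-H$ separately. The same splitting into estimation and approximation errors is used by Feng, Kulick, and Tang \cite{FKT}, who dispense with coercivity for interacting particle systems, and by \cite{HMOV}, where the faster rate is obtained for trajectory data.

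The proof below has no population minimizer, no second resolvent, and no separate approximation error. The argument of \cite{SZ} is already short, so the saving over it is smaller than the saving over \cite{HOY}. For the present problem, however, it must be supplemented by the differential reproducing property and by a tail bound for unbounded noise. Here all such ingredients are proved, each in a few lines.

Several ideas are borrowed. Separating a deterministic perturbation bound from the probabilistic estimates goes back to \cite{DRCDO,BPR}, and earlier to regularization with perturbed operators \cite{PV}. Bounds like \eqref{key} are known in that literature. They are usually derived by comparing the fractional powers of two noncommuting operators, through operator monotonicity or the Cordes inequality; see \cite{BPR,BM}. We make no such comparison. We apply the classical moment inequality for the single operator $B$ (see \cite{EHN}) to vectors in the range of the empirical resolvent. The identity \eqref{error} is standard and is also the starting point of Mourtada and Rosasco \cite{MR}, whose elementary analysis concerns the expected prediction risk.

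The two auxiliary statements are known as well. For Proposition \ref{prop:rkhs} see \cite{Zhou} and \cite[Corollary 4.36]{SC}; difference quotients and approximation by kernel sections also appear in \cite{Guella}. Lemma \ref{lem:tail}(a) and the use of $\cosh\|\cdot\|$ in its proof are taken from Pinelis \cite{Pinelis}, and a version of part (b) is in \cite{HKZ}. None of the results of these works is assumed.

\section{Reproducing properties of differentiable kernels}\label{sec:rkhs}

This section shows that derivatives at a point are bounded functionals on $\HK$, so that \eqref{estimator} makes sense. We use the defining properties of the RKHS: the sections $K_z:=K(z,\cdot)$ span a dense subspace $\mathcal H_0$, and $h(z)=\langle h,K_z\rangle$. Only the case $s=1$ is needed for the rates.

\begin{proposition}[\textbf{Differential reproducing property}]\label{prop:rkhs}
If $K\in C_b^{2s}$ and $\kappa_s^2:=\|K\|_{C_b^{2s}}$, then $\HK\subset C_b^s$ and
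\begin{equation}\label{embedding}
\|h\|_{C_b^s}\le\kappa_s\|h\|,\qquad h\in\HK .
\end{equation}
For $|\beta|\le s$, the function $D_z^\beta K(z,\cdot)$ lies in $\HK$ and represents the functional $h\mapsto D^\beta h(z)$.
\end{proposition}

\begin{proof}
Let $\Delta_t^\beta$ be $D^\beta$ with every partial derivative replaced by a difference quotient of step $t>0$. If $f\in C^{|\beta|}$, the fundamental theorem of calculus shows that $\Delta_t^\beta f(z)$ is an average of values of $D^\beta f$ within distance $|\beta|t$ of $z$. Applying $\Delta_t^\beta$ to $z\mapsto K_z$ gives a finite combination $g_t$ of sections with
\[
\langle h,g_t\rangle=\Delta_t^\beta h(z),\qquad \|g_t\|^2=\Delta_t^{(\beta,\beta)}K(z,z)\le\kappa_s^2 .
\]
For $h\in\mathcal H_0\subset C_b^s$, the Cauchy--Schwarz inequality and $t\to0$ give \eqref{embedding}. A sequence in $\mathcal H_0$ that converges to $h\in\HK$ is therefore Cauchy in $C_b^s$. Its pointwise limit is $h$, so $h\in C_b^s$ and \eqref{embedding} holds for $h$. Finally, the Riesz representative $g$ of $h\mapsto D^\beta h(z)$ satisfies $g(y)=\langle g,K_y\rangle=D_z^\beta K(z,y)$.
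\end{proof}

\section{Operator representation and a deterministic error bound}\label{sec:ridge}

We now bound the error for an arbitrary data set. Each component of $J\nabla h$ is a partial derivative of $h$ up to sign, so Proposition \ref{prop:rkhs} provides vectors $\phi_i(z)\in\HK$ with
\[
(J\nabla h(z))_i=\langle\phi_i(z),h\rangle,\qquad\|\phi_i(z)\|\le\kappa,\qquad i=1,\dots,2d.
\]
The positive operator $Q(z):=\sum_i\langle\phi_i(z),\cdot\rangle\phi_i(z)$ has Hilbert--Schmidt norm at most $L$. Since $K$ is continuous, $\HK$ is separable, and the weakly continuous maps $\phi_i$ are measurable. The Bochner integral $\int Q\,d\mu$ thus exists, and it equals $B$ because $J^\top J=I$. Define
\[
B_N:=\frac1N\sum_{n=1}^NQ(Z^{(n)}),\qquad
\xi_N:=\frac1N\sum_{n=1}^N\sum_{i=1}^{2d}\varepsilon_i^{(n)}\phi_i(Z^{(n)}),\qquad
T:=\lambda(B_N+\lambda)^{-1}.
\]
Note that $0\le T\le I$. We use the convention $B^0=I$.

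\begin{proposition}[\textbf{Deterministic error bound}]\label{prop:det}
The problem \eqref{estimator} has a unique solution. If $H=B^\gamma\psi$ with $\gamma\in[0,1]$, then
\begin{equation}\label{det}
\|\hh-H\|\le\big(\lambda+\|B-B_N\|\big)^\gamma\|\psi\|+\frac{\|\xi_N\|}{\lambda}.
\end{equation}
\end{proposition}

\begin{proof}
Up to a constant, the objective in \eqref{estimator} is $\langle(B_N+\lambda)h,h\rangle-2\langle B_NH+\xi_N,h\rangle$. Its unique minimizer is $(B_N+\lambda)^{-1}(B_NH+\xi_N)$, that is,
\begin{equation}\label{error}
\hh-H=-TH+\lambda^{-1}T\xi_N .
\end{equation}
Since $BT=\lambda(I-T)+(B-B_N)T$, we have $\|BT\|\le\lambda+\|B-B_N\|$. For $f\in\HK$ with spectral measure $\nu$ relative to $B$, H\"older's inequality gives
\[
\|B^\gamma f\|^2=\int t^{2\gamma}d\nu\le\Big(\int t^2d\nu\Big)^{\gamma}\Big(\int d\nu\Big)^{1-\gamma}=\|Bf\|^{2\gamma}\|f\|^{2-2\gamma}.
\]
Take $f=Tg$ with $\|g\|\le1$, so that $\|f\|\le1$. As $TB^\gamma$ is the adjoint of $B^\gamma T$, we obtain
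\begin{equation}\label{key}
\|TB^\gamma\|=\|B^\gamma T\|\le\big(\lambda+\|B-B_N\|\big)^\gamma .
\end{equation}
Inserting $H=B^\gamma\psi$ in \eqref{error} proves \eqref{det}.
\end{proof}

\section{Error analysis}

\subsection{Convergence rates}\label{sec:rates}

The data enter \eqref{det} only through the centered averages $B_N-B$ and $\xi_N$. Both have size $N^{-1/2}$, and neither involves $\lambda$ or $H$.

\begin{theorem}[\textbf{Convergence rate of the reconstruction error}]\label{thm:main}
Let $N\ge1$ and $0<\delta<1$. Put $r=\sqrt{2/\delta}$, or $r=\sqrt{2\log(4/\delta)}$ if the noise is sub-Gaussian. With probability at least $1-\delta$, simultaneously for all $\lambda>0$ and all representations $H=B^\gamma\psi$ with $\gamma\in[0,1]$,
\begin{equation}\label{main}
\|\hh-H\|\le\Big(\lambda+\frac{2Lr}{\sqrt N}\Big)^\gamma\|\psi\|+\frac{\sigma r\sqrt L}{\lambda\sqrt N}.
\end{equation}
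In particular, if $0<\alpha<\frac12$ and $a^{-1}N^{-\alpha}\le\lambda\le aN^{-\alpha}$, then on the same event
\begin{equation}\label{rate}
\|\hh-H\|\le\Big((a+2Lr)^\gamma\|\psi\|+a\sigma r\sqrt L\Big)\,N^{-\min\{\alpha\gamma,\,(1-2\alpha)/2\}} .
\end{equation}
Hence \eqref{rate1} and \eqref{rate2} both hold with this constant, and neither requires coercivity.
\end{theorem}

\begin{proof}
The Hilbert--Schmidt norm dominates the operator norm. By \eqref{det}, it therefore suffices for \eqref{main} to show that each of the inequalities
\begin{equation}\label{event}
\|B_N-B\|_{\mathrm{HS}}\le\frac{2Lr}{\sqrt N},\qquad\|\xi_N\|\le\frac{\sigma r\sqrt L}{\sqrt N}
\end{equation}
fails with probability at most $\delta/2$. The second is trivial if $\sigma=0$.

The quantities $B_N-B$ and $\xi_N$ are averages of $N$ independent centered vectors in a Hilbert space, with second moments at most $4L^2$ and $\sigma^2L$, respectively. Thus $\E\|B_N-B\|_{\mathrm{HS}}^2\le4L^2/N$ and $\E\|\xi_N\|^2\le\sigma^2L/N$. By Chebyshev's inequality each failure probability is at most $r^{-2}$, which is $\delta/2$ for the first choice of $r$.

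For sub-Gaussian noise, apply Lemma \ref{lem:tail}(a) to the $N$ vectors $(Q(Z^{(n)})-B)/(2L)$. Then condition on the states and apply Lemma \ref{lem:tail}(b) to the $2dN$ vectors $\phi_i(Z^{(n)})/\kappa$ with multipliers $\varepsilon_i^{(n)}/\sigma$. Each failure probability is at most $2e^{-r^2/2}$, which is $\delta/2$ for the second choice of $r$.

Finally, \eqref{rate} follows from \eqref{main} because $N^{-1/2}\le N^{-\alpha}$.
\end{proof}

\begin{remark}
\textbf{(i)} The parameter $\lambda$ may depend on the data, as it does when it is chosen by cross-validation.
\textbf{(ii)} For noise-free data, \eqref{main} gives the rate $N^{-\gamma/2}$ for every $\alpha\ge\frac12$.
\textbf{(iii)} If $K\in C_b^{2s}$, then by \eqref{embedding} the same bounds hold in the $C_b^s$ norm with an extra factor $\kappa_s$.
\end{remark}

\subsection{Comparison with the original constants}\label{sec:constants}

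This subsection is not needed for the rates. It matches Theorem \ref{thm:main} with the explicit expressions in \cite{HOY}. Throughout, $\psi=B^{-\gamma}H$ is the preimage of $H$ orthogonal to $\ker B$.

\paragraph{The finite-sample bounds.}
With $\ell=\log(8/\delta)$, the three estimates that are added in the proof of \cite[Theorem 4.8]{HOY} amount to
\begin{equation}\label{old}
\lambda^\gamma\|\psi\|
+\Big(1+\sqrt{\tfrac{8\ell}{N}}\Big)\frac{ML\sqrt{2\ell}}{\lambda\sqrt N}\|H\|
+\frac{\sigma\sqrt L}{\lambda\sqrt N}\Big(1+\sqrt{\tfrac1c\log\tfrac4\delta}\Big).
\end{equation}
Here $M=1+\sqrt{L/\lambda}$ in general and $M=2+\sqrt{L/c_K}$ under coercivity. The number $c$ is the unspecified absolute constant of the Hanson--Wright inequality, which also absorbs the normalization of the sub-Gaussian parameter.

The sub-Gaussian case of \eqref{main} implies the bound \eqref{old}, with $c=\frac12$, for all $N$, $\lambda$, and $\delta$. This is clear for the noise term. For the other term, if $\|H\|\le\lambda^\gamma\|\psi\|$, use \eqref{main} with the representation $H=B^0H$. Otherwise $\lambda^\gamma\|\psi\|<\|H\|\le L^\gamma\|\psi\|$, so $M\ge2$, and
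\[
\Big(\lambda+\frac{2Lr}{\sqrt N}\Big)^\gamma\|\psi\|
\le\lambda^\gamma\|\psi\|\Big(1+\frac{2Lr}{\lambda\sqrt N}\Big)
\le\lambda^\gamma\|\psi\|+\frac{ML\sqrt{2\ell}}{\lambda\sqrt N}\|H\| .
\]

\paragraph{The printed constants.}
The statement in \cite{HOY} has
\[
C_1=\max\big\{\|\psi\|,\ 16\sqrt\ell\,d^{3/2}\kappa^3\|H\|\big\},
\]
and $C_2$ is a maximum of three terms, namely $\|\psi\|$ and positive multiples of $\sigma$ and $\|H\|$. These values need a qualification. For a Gaussian kernel and Gaussian noise, the last term of \eqref{error} is $\sigma$ times an almost surely nonzero vector whose law does not depend on $\sigma$. So \eqref{rate1} with this $C_1$ fails if $H=0$ and $\sigma>0$, and it fails for any fixed $H$ and $N$ once $\sigma$ is large. Moreover, neither constant depends on the proportionality factor in $\lambda$, although $\hh\to0$ as $\lambda\to\infty$. The printed values can thus be claimed only for large $N$ and, in the case of $C_1$, for $H\ne0$. In that form they follow from the next result, which needs only finite variance.

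\begin{corollary}[\textbf{Arbitrary constants for large samples}]
Assume the source condition, let $\lambda$ be of order $N^{-\alpha}$, and fix $\delta\in(0,1)$ and any $C_1,C_2>0$. For all sufficiently large $N$, the assertions \eqref{rate1} and \eqref{rate2} hold with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Work on the event \eqref{event} with $r=\sqrt{2/\delta}$; all bounds below are uniform on it. As $\alpha<\frac12$, we have $\|B-B_N\|\le\lambda$ for large $N$. The range of $B^{1-\gamma}$ is dense in $(\ker B)^\perp$, so for any $\eta>0$ we can write $\psi=B^{1-\gamma}w+v$ with $\|v\|\le\eta$. By \eqref{key} with exponents $1$ and $\gamma$,
\[
\|TH\|\le2\lambda\|w\|+(2\lambda)^\gamma\eta .
\]
Since $\gamma<1$ and $\eta$ is arbitrary, $\|TH\|=o(N^{-\alpha\gamma})$. The last term of \eqref{error} is $O(N^{\alpha-1/2})=o(N^{-(1-3\alpha)/2})$. Under coercivity $\|T\|\le\|BT\|/c_K\le2\lambda/c_K$, so that term is $O(N^{-1/2})=o(N^{-(1-2\alpha)/2})$.
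\end{proof}

\section{Conclusion}

The convergence theorem of \cite{HOY} comes down to the bounds $\|T\|\le1$ and $\|BT\|\le\lambda+\|B-B_N\|$, interpolation between them, and the $N^{-1/2}$ size of two averages. The Hamiltonian structure is used only to produce the bounded vectors $\phi_i(z)$. The same proof therefore applies whenever each observation consists of a fixed finite number of uniformly bounded linear functionals that depend measurably on the state.

\appendix

\section{An auxiliary tail bound}

The following lemma serves only to replace $\sqrt{2/\delta}$ by $\sqrt{2\log(4/\delta)}$ in Theorem \ref{thm:main}.

\begin{lemma}[\textbf{Hoeffding inequality in Hilbert space}]\label{lem:tail}
Let $V=\sum_{k=1}^ms_ku_k$, where the $u_k$ lie in the closed unit ball of a separable real Hilbert space. Suppose that one of the following holds:
\begin{description}
\item[(a)] all $s_k=1$, and the $u_k$ are independent centered random vectors;
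\item[(b)] the $u_k$ are deterministic, and the $s_k$ are independent real random variables with $\E e^{ts_k}\le e^{t^2/2}$ for all $t\in\R$.
\end{description}
Then $\mathbb P(\|V\|>r\sqrt m)\le2e^{-r^2/2}$ for every $r>0$.
\end{lemma}

\begin{proof}
Fix a vector $x$ and $t>0$. Put $\theta=\langle x,u_k\rangle/\|x\|\in[-1,1]$, with $\theta=0$ if $x=0$. Expanding the squares gives
\[
\|x+ts_ku_k\|^2\le\tfrac{1+\theta}2\,(\|x\|+ts_k)^2+\tfrac{1-\theta}2\,(\|x\|-ts_k)^2 .
\]
The function $y\mapsto\cosh\sqrt y=\sum_jy^j/(2j)!$ is increasing and convex on $[0,\infty)$, so
\[
\cosh\|x+ts_ku_k\|\le\tfrac{1+\theta}2\cosh(\|x\|+ts_k)+\tfrac{1-\theta}2\cosh(\|x\|-ts_k).
\]
In case (a), $\E\theta=0$, and the right side has mean $\cosh t\,\cosh\|x\|\le e^{t^2/2}\cosh\|x\|$. In case (b), $\theta$ is deterministic and $\E\cosh(\|x\|\pm ts_k)\le e^{t^2/2}\cosh\|x\|$. In both cases,
\[
\E\cosh\|x+ts_ku_k\|\le e^{t^2/2}\cosh\|x\| .
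\]
Integrating out the independent summands one at a time yields $\E\cosh(t\|V\|)\le e^{mt^2/2}$. With $t=r/\sqrt m$, Markov's inequality bounds the probability by $e^{r^2/2}/\cosh(r^2)\le2e^{-r^2/2}$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BPR} F. Bauer, S. Pereverzev, and L. Rosasco. On regularization algorithms in learning theory. \emph{J. Complexity} 23 (2007), 52--72.

\bibitem{BM} G. Blanchard and N. M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.} 18 (2018), 971--1013.

\bibitem{DRCDO} E. De Vito, L. Rosasco, A. Caponnetto, U. De Giovannini, and F. Odone. Learning from examples as an inverse problem. \emph{J. Mach. Learn. Res.} 6 (2005), 883--904.

\bibitem{EHN} H. W. Engl, M. Hanke, and A. Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem{FKT} J. Feng, C. Kulick, and S. Tang. Data-driven learning of interaction laws in multispecies particle systems with Gaussian processes: convergence theory and applications. arXiv:2511.02053.

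\bibitem{Guella} J. C. Guella. Operator valued positive definite kernels and differentiable universality. arXiv:2003.11199.

\bibitem{HKZ} D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17 (2012), no.~52.

\bibitem{HMOV} J. Hu, D. Mart\'in de Diego, J.-P. Ortega, and M. Vaquero. Learning Hamiltonians from trajectory data with kernel methods. arXiv:2610.17835.

\bibitem{HO} J. Hu and J.-P. Ortega. Kernel learning of PDE solution operators. arXiv:2605.09643.

\bibitem{HOY} J. Hu, J.-P. Ortega, and D. Yin. A structure-preserving kernel method for learning Hamiltonian systems. arXiv:2403.10070.

\bibitem{HOY2} J. Hu, J.-P. Ortega, and D. Yin. A global structure-preserving kernel method for the learning of Poisson systems. arXiv:2504.13396.

\bibitem{MR} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564.

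\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22 (1994), 1679--1706.

\bibitem{PV} R. Plato and G. Vainikko. On the regularization of projection methods for solving ill-posed problems. \emph{Numer. Math.} 57 (1990), 63--79.

\bibitem{SGZ} L. Shi, X. Guo, and D.-X. Zhou. Hermite learning with gradient data. \emph{J. Comput. Appl. Math.} 233 (2010), 3046--3059.

\bibitem{SZ} S. Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. \emph{Constr. Approx.} 26 (2007), 153--172.

\bibitem{SC} I. Steinwart and A. Christmann. \emph{Support Vector Machines}. Springer, 2008.

\bibitem{Zhou} D.-X. Zhou. Derivative reproducing properties for kernel methods in learning theory. \emph{J. Comput. Appl. Math.} 220 (2008), 456--463.

\end{thebibliography}

\end{document}
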